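\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Loss}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\Cset}{\mathcal M}
\newcommand{\CS}{\mathfrak C(S)}
\newcommand{\np}{n_*^+}
\newcommand{\nm}{n_*^-}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Generalization Bound for\\
Pairwise Ranking with Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the
variance-sensitive generalization bound of Sidana et al.\ for learning user
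preferences. The difficult ingredient of this bound is Bousquet's form of
Talagrand's inequality, which is usually obtained by the entropy method. We
derive it, with its exact constants, from a second-moment estimate for one random
variable and an induction that uses only Jensen's inequality. The original
statement needs a qualification. For a fixed scoring function it holds as
printed. Read uniformly over the class it is false, and we give a counterexample.
We prove the uniform bound once the training error is measured with the usual
ramp loss, keeping the same risk, the same function class and the same constants.
\end{abstract}

\section{Introduction}

A recommender system that learns from implicit feedback sees, for each user, some
items that were preferred and some that were not. It is commonly trained by
comparing each item of the first kind with each item of the second. An item then
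takes part in many comparisons, so the training examples are dependent. Sidana et
al.\ \cite[Theorem~1]{Sidana} state a generalization bound for this problem whose
square-root deviation term decreases with both the variance of the loss and the
complexity of the class.

Two families of tools are available for such data. The first extends the bounded
differences inequality \cite{Usunier}. It is elementary, but it ignores the
variance and does not give a bound of this form. The second, on which
\cite{Sidana} relies, extends Bousquet's inequality \cite{Bousquet02,Bousquet03}
to dependent variables \cite{RA}. Written out in full, this route goes through
the subadditivity of entropy, a modified logarithmic Sobolev inequality, a
calculus lemma and a differential inequality for the Laplace transform.

We have two goals:
\begin{enumerate}
\item to replace that chain by a direct argument of a few lines
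(Lemma~\ref{lem:main}), so that the whole proof quotes no concentration,
symmetrization or contraction theorem;
\item to determine in which sense the bound holds. Its wording can refer to each
function separately or to all functions at once. We prove the first reading,
refute the second, and prove the second after the standard margin correction.
\end{enumerate}

Section~\ref{sec:model} states the theorem and proves the key lemma.
Section~\ref{sec:related} compares the argument with earlier ones,
Section~\ref{sec:counter} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes. The Appendix deduces the theorem from the
lemma.

\section{User preference learning without the entropy method}\label{sec:model}

Users and items are indexed by integers. Each of $N$ users $u$ has $\np$
preferred items $i_{u,k}$ and $\nm$ non-preferred items $i'_{u,l}$. The training
set $S$ consists of the $N\np\nm$ triplets $\mathbf z=(i_{u,k},u,i'_{u,l})$ with
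their labels $y\in\{-1,+1\}$. We make explicit the sampling model behind the
dependency graph of \cite{Sidana}:
\begin{itemize}
\item[$i)$] the labeled triplets of a given user have a common law, which may
depend on the user;
\item[$ii)$] a family of labeled triplets is independent if no two of them use
the same draw $i_{u,k}$ or $i'_{u,l}$.
\end{itemize}
We take $\np\le\nm$. This is implicit in \cite{Sidana}, where $S$ is covered by
$\nm$ independent sets, and it cannot be dropped (Section~\ref{sec:counter}). In
the opposite case the two numbers exchange their roles.

\subsection{Learning objective}

Let $\Phi$ map user--item pairs into a Hilbert space, whose inner product is the
kernel. The class $\F_B$ consists of the functions
$f(i,u,i')=\ip{w}{\Phi(u,i)-\Phi(u,i')}$ with $\|w\|\le B$. We represent a
labeled triplet by
\[
x=y\,\big(\Phi(u,i)-\Phi(u,i')\big),\qquad\text{so that}\qquad
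yf(\mathbf z)=\ip wx .
\]
The kernel quantity $d(\mathbf z,\mathbf z)$ of \cite{Sidana} is $\|x\|^2$. Let
$P_u$ be the law of $x$ for user $u$, and let $P=\frac1N\sum_uP_u$. For a
function $h$ of $x$, write $Ph$ and $\VV[h]$ for its mean and variance under $P$,
and $P_Sh$ for its average over $S$. The ranking risk, the training error and the
localized class are
\[
\Loss(f)=P\Ind_{\ip wx<0},\qquad
\hat\Loss_*(f,S)=P_S\Ind_{\ip wx<0},\qquad
\F_{B,r}=\{f\in\F_B:\VV[\Ind_{\ip wx<0}]\le r\}.
\]
We write $\Loss^\ell$ and $\hat\Loss^\ell_*$ when the indicator is replaced by
$\ell(\ip wx)$. The ramp loss is $\rho(s)=\min\{1,\max\{0,1-s\}\}$.

The dependence is handled by a partition in the manner of Hoeffding
\cite[Section~5]{Hoeffding}.

\begin{definition}[Cyclic blocks]
For $j=1,\dots,\nm$, the block $\Cset_j$ consists of the triplets
$(i_{u,k},u,i'_{u,l})$, over all users $u$, with $l\equiv k+j\pmod{\nm}$.
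\end{definition}

For example, with one user, $\np=2$ and $\nm=3$, the pairs $(k,l)$ are grouped as
$\{(1,2),(2,3)\}$, $\{(1,3),(2,1)\}$ and $\{(1,1),(2,2)\}$. In general the blocks
partition $S$, each contains $n=N\np$ independent triplets, and all have the same
law. We write $x_1,\dots,x_n$ for the vectors of $\Cset_1$. The complexity term
of \cite{Sidana} is
\[
\CS=\Big(\frac1{\nm}\sum_{j=1}^{\nm}\EE\sum_{x\in\Cset_j}\|x\|^2\Big)^{1/2}
   =\Big(\sum_{k=1}^n\EE\|x_k\|^2\Big)^{1/2}.
\]
With $A=2B\CS/n$ and $t=\log\frac1\delta$, the remainder in their bound is
\begin{equation}\label{eq:Delta}
\Delta=A+\frac52\Big(\sqrt A+\sqrt{\frac r2}\Big)\sqrt{\frac t{\np}}
+\frac{25}{48}\,\frac t{\np}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $B,r>0$ and $0<\delta<1$.
\begin{itemize}
\item[(a)] For each $f\in\F_{B,r}$, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
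\Loss(f)\le\hat\Loss_*(f,S)+\Delta .
\end{equation}
\item[(b)] With probability at least $1-\delta$, simultaneously for all
$f\in\F_{B,r}$,
\[
\Loss(f)\le\hat\Loss^\rho_*(f,S)+\Delta .
\]
\item[(c)] Let $\ell:\R\to[0,1]$ be $1$-Lipschitz. With probability at least
$1-\delta$, simultaneously for all $f\in\F_B$ with $\VV[\ell(\ip wx)]\le r$,
\[
\Loss^\ell(f)\le\hat\Loss^\ell_*(f,S)+\Delta .
\]
\end{itemize}
In all three statements, $\Delta$ can be replaced by the smaller quantity
\begin{equation}\label{eq:sharp}
\Delta'=A+\sqrt{\frac{2(v+2A)\,t}{n}}+\frac t{3n},
\end{equation}
where $v=Nr$ in general, and $v=r$ if the laws $P_u$ coincide.
\end{theorem}

We prove the theorem in the Appendix, and make three comments here.
\begin{itemize}
\item Inequality \eqref{eq:printed} is the one printed in \cite{Sidana}. By (b),
it holds simultaneously for all $f\in\F_{B,r}$ that have no training margin
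$yf(\mathbf z)$ in $[0,1)$, since then $\hat\Loss^\rho_*=\hat\Loss_*$.
\item Part (b) changes only the training error. The risk and the variance
constraint still refer to the $0/1$ loss.
\item When the laws $P_u$ coincide, the deviation terms in \eqref{eq:sharp} have
$N\np$ in place of $\np$, so they improve with the number of users.
\end{itemize}

\subsection{A one-variable inequality to control the supremum}

We want to bound the log-Laplace transform of a maximum by its expectation. We do
so for one summand at a time, at the price of slightly increasing the coefficient
of that summand. The other summands act as an offset, so we allow an arbitrary
offset in the statement. For a vector $a$, let $\max(a)$ be its largest
coordinate.

\begin{lemma}\label{lem:main}
Let $T$ be a finite set, and let $X_1,\dots,X_n$ be independent bounded random
vectors in $\R^T$. Suppose that every coordinate of $X_k$ is at most $1$, has
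mean $0$, and has variance at most $\sigma_k^2$. Let $\lambda>0$,
$\varphi=e^\lambda-1-\lambda$ and $c=\lambda+2\varphi$. Then for every
$a\in\R^T$,
\[
\log\EE\exp\max\Big(a+\lambda\sum_{k=1}^nX_k\Big)
\le\varphi\sum_{k=1}^n\sigma_k^2+\EE\max\Big(a+c\sum_{k=1}^nX_k\Big).
\]
\end{lemma}

\begin{proof}
\emph{One variable.} Let $n=1$. Adding a constant to $a$ shifts both sides
equally, so assume $\max(a)=0$, attained at $\theta\in T$. Then
$Y=\max(a/\lambda+X_1)$ satisfies $X_1(\theta)\le Y\le1$. Hence
$(1-Y)^2\le(1-X_1(\theta))^2$, and taking expectations gives
\begin{equation}\label{eq:second}
\EE Y^2\le\sigma_1^2+2\,\EE Y .
\end{equation}
For $s\le1$ we have
$e^{\lambda s}-1-\lambda s=\lambda^2s^2\int_0^1(1-\tau)e^{\tau\lambda s}\,d\tau
\le\varphi s^2$, because the integral increases with $s$. Therefore
\[
\log\EE e^{\lambda Y}\le\EE e^{\lambda Y}-1
\le\lambda\,\EE Y+\varphi\,\EE Y^2\le\varphi\sigma_1^2+c\,\EE Y .
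\]
Finally, $cY=\max(\frac c\lambda a+cX_1)\le\max(a+cX_1)$, since $c\ge\lambda$ and
$a\le0$.

\emph{Induction.} Let $W=X_2+\dots+X_n$, and write $\EE_1$ and $\EE_W$ for
integration over $X_1$ and over $W$. Then
\begin{align*}
\log\EE_W\EE_1\exp\max(a+\lambda W+\lambda X_1)
&\le\varphi\sigma_1^2+\log\EE_W\exp\EE_1\max(a+\lambda W+cX_1)\\
&\le\varphi\sigma_1^2+\EE_1\log\EE_W\exp\max(a+\lambda W+cX_1)\\
&\le\varphi\sum_{k=1}^n\sigma_k^2+\EE\max(a+cW+cX_1).
\end{align*}
The first line is the case $n=1$ with offset $a+\lambda W$. The third is the
induction hypothesis with offset $a+cX_1$. The second is Jensen's inequality: for
bounded $F(X_1,W)$ and $G=\log\EE_We^F$, we have
$\EE_We^{\EE_1(F-G)}\le\EE_1\EE_We^{F-G}=1$.
\end{proof}

For $a=0$ and $Z=\max(\sum_kX_k)$, the lemma reads
\begin{equation}\label{eq:bousquet}
\log\EE e^{\lambda Z}\le\lambda\,\EE Z
+(e^\lambda-1-\lambda)\Big(\sum_{k=1}^n\sigma_k^2+2\,\EE Z\Big).
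\end{equation}
This is Bousquet's inequality, with the same constants.

\section{Related work}\label{sec:related}

We review the closest arguments and indicate what is borrowed from each.

\subsection{Suprema of empirical processes}

Variance-sensitive concentration for suprema is due to Talagrand
\cite{Talagrand}. Ledoux \cite{Ledoux96} introduced the entropy method for it.
The constants were improved by Massart \cite{Massart}, Rio \cite{Rio} and
Bousquet \cite{Bousquet02,Bousquet03}, to whom \eqref{eq:bousquet} belongs. The
expositions of \eqref{eq:bousquet} in \cite[Chapter~12]{BLM} and
\cite[Theorem~34]{Lerasle} use entropy. So do Klein and Rio \cite{KleinRio}, who
obtain a finer variance term for non-identically distributed summands; we do not
recover their result.

Among the proofs designed for simplicity, Ledoux's \cite{Ledoux19} also uses
entropy and does not seek sharp constants. Panchenko's \cite{Panchenko} reduces
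the problem to Talagrand's inequality on the discrete cube and has a random
variance term. The closest in method is Samson's \cite{Samson}, which derives
bounds for suprema from infimum-convolution inequalities for product measures,
following Maurey \cite{Maurey}. Extending a one-variable inequality to products
by induction is the principle of that approach. Lemma~\ref{lem:main} applies it
to the maximum itself, with no cost function or infimum convolution.

Several ingredients of the lemma are classical. The bounds
$X_1(\theta)\le Y\le1$ are also Bousquet's starting point. Their consequence
\eqref{eq:second} underlies the Efron--Stein bound on the variance of $Z$
\cite[Chapter~11]{BLM}, and the quadratic bound on the exponential is that of
Bennett's inequality \cite{Bennett}. Carrying an offset through an induction is
familiar from the contraction principle \cite{LT,MeirZhang}. For Gaussian
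processes, Vitale \cite{Vitale} gives a related comparison between an exponential
moment and an expected supremum. Our contribution is the observation that, with
the offset and the change from $\lambda$ to $c$, the estimate \eqref{eq:second}
already yields the full exponential inequality. We know of no earlier proof of
\eqref{eq:bousquet} along these lines.

\subsection{Learning with interdependent data}

Averaging over independent blocks goes back to Hoeffding \cite{Hoeffding}, and
Janson \cite{Janson} extended it to fractional covers of general graphs. Usunier
et al.\ \cite{Usunier} introduced the fractional Rademacher complexity. Ralaivola
and Amini \cite{RA} combined covers with the entropy method, and Shao and Wu
\cite{ShaoWu} extended their results to several graphs, with a refinement for
covers with unit weights. We refer throughout to the arXiv text of \cite{Sidana}.
It names \cite[Proposition~4]{RA} as its tool and defers the proof to an appendix
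that is absent from the version we consulted.

The shortest earlier route to Theorem~\ref{thm:main}(c) that we know combines
Hoeffding's averaging, Bousquet's inequality, and the standard Rademacher
analysis of margin losses \cite{KP,BM}. Our Appendix follows that outline and
proves each step, and the constants in \eqref{eq:sharp} are Bousquet's. The
saving is that the one deep step is now Lemma~\ref{lem:main}.

\section{Counterexamples}\label{sec:counter}

We now show that the two qualifications made above are needed.

\subsection{The uniform bound with the $0/1$ training error}

The term $A$ bounds the complexity of the real-valued scores. It does not control
the complexity of their signs.

\begin{proposition}\label{prop:counter}
For all $N\ge1$, $B,r>0$ and $0<\delta<1$, there is a problem with finitely many
items and $\np=\nm$ in which, for every sample $S$, some $f\in\F_{B,r}$ violates
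\eqref{eq:printed}.
\end{proposition}

\begin{proof}
Take $K$ preferred items with orthonormal features $e_1,\dots,e_K$, and $K$
non-preferred items with feature $0$. All users draw independently and uniformly
from these two pools, and $y=1$. Since $\|x\|=1$, we have $A=2B/\sqrt n$ for
every $K$. Choose $\np=\nm$ so large that $\Delta<\frac12$, and then
$K\ge n/\min\{r,\frac12\}$.

Given $S$, let $w=BK^{-1/2}\sum_i\pm e_i$, with the sign $+$ exactly for the
preferred items that occur in $S$. There are at most $n$ of them. Thus $\|w\|=B$,
$\hat\Loss_*(f,S)=0$ and $\Loss(f)\ge1-n/K\ge\frac12>\Delta$. The variance of the
loss is $\Loss(f)(1-\Loss(f))\le n/K\le r$, so $f\in\F_{B,r}$.
\end{proof}

For instance, let $N=B=1$, $\np=\nm=100$, $K=10^6$, $r=10^{-4}$ and
$\delta=0.05$. The right side of \eqref{eq:printed} is below $0.42$, while the
left side is at least $0.9999$. Repeated items are not the cause, as all draws
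are distinct with probability above $0.99$. The example is also unchanged if
$\CS$ is computed from the sample, without the expectation.

\subsection{More preferred than non-preferred items}

Without $\np\le\nm$, even part (a) fails. Let $N=\nm=B=w=1$ and $r=\frac14$. Give
all preferred items the feature $0\in\R$, and let the non-preferred item have
feature $\pm1$ with equal probabilities. Then $\Loss(f)=\frac12$, and
$\hat\Loss_*(f,S)=0$ with probability $\frac12$. The formula of \cite{Sidana}
gives $\CS\le\sqrt{\np}$, so $\Delta\to0$ as $\np\to\infty$. Hence (a) fails for
any $\delta<\frac12$ once $\np$ is large.

\section{Conclusion}\label{sec:conclusion}

We proved the ranking bound of \cite{Sidana} from first principles: as printed
for each fixed function, and uniformly with the ramp training error. The uniform
bound with the $0/1$ training error is false. The concentration step reduces to
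the inequality $(1-Y)^2\le(1-X)^2$ for $X\le Y\le1$, followed by an induction.
Since Lemma~\ref{lem:main} does not involve ranking, it can replace the entropy
argument in other results that rest on \eqref{eq:bousquet}.

\appendix
\section*{Appendix: Proof of Theorem~\ref{thm:main}}

We may assume that $A$ is finite and that the classes considered are nonempty.
For a class $\HH$ of $[0,1]$-valued functions of $x$, set
\[
Z_j(\HH)=\sup_{h\in\HH}\sum_{x\in\Cset_j}\big(\EE h(x)-h(x)\big).
\]

\subsection*{Step 1: from one block to the training set}

Suppose that $\VV[h]\le r$ for all $h\in\HH$ and that $\EE Z_1(\HH)\le nA$. We
claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
D:=\sup_{h\in\HH}(Ph-P_Sh)\le\Delta'\le\Delta .
\end{equation}

The blocks partition $S$, so $nD\le\frac1{\nm}\sum_jZ_j$. They have the same law,
so convexity gives $\EE e^{\lambda nD}\le\EE e^{\lambda Z_1}$ for $\lambda>0$.

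The variance of $h$ under $P_u$ is at most $P_u(h-Ph)^2\le N\,\VV[h]$, and it
equals $\VV[h]$ if the $P_u$ coincide. In both cases it is at most $v$. On each
finite subclass we can therefore apply \eqref{eq:bousquet} with
$X_k(h)=\EE h(x_k)-h(x_k)$ and $\sigma_k^2=v$. The sample takes countably many
values, so $Z_1$ is the supremum over a countable subclass, and monotone
convergence extends the bound to $\HH$. For $0<\lambda<3$ we obtain
\[
\log\EE e^{\lambda n(D-A)}\le n(v+2A)(e^\lambda-1-\lambda)
\le\frac{n(v+2A)\lambda^2}{2(1-\lambda/3)},
\]
where the last step uses $m!\ge2\cdot3^{m-2}$ for $m\ge2$. By Markov's
inequality, with probability at least $1-e^{-t}=1-\delta$,
\[
D\le A+\frac{v+2A}{2(1/\lambda-1/3)}+\frac t{n\lambda}.
\]
The choice $1/\lambda=1/3+\sqrt{n(v+2A)/(2t)}$ makes the right side equal to
$\Delta'$. Since $v/n\le r/\np$ and $n\ge\np$,
\[
\Delta'\le A+2\Big(\sqrt A+\sqrt{\frac r2}\Big)\sqrt{\frac t{\np}}
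+\frac t{3\np}\le\Delta .
\]
This proves \eqref{eq:claim}.

\subsection*{Step 2: the expected supremum}

Let $\ell:\R\to[0,1]$ be $1$-Lipschitz, and put $h_w(x)=\ell(\ip wx)$ and
$\HH_\ell=\{h_w:\|w\|\le B\}$. We show that $\EE Z_1(\HH_\ell)\le nA$ by the
standard argument \cite{LT,MeirZhang,BM}.

Let $(x'_k)$ be an independent copy of $(x_k)$, and let $(\xi_k)$ be independent
uniform signs. Exchanging $x_k$ and $x'_k$ preserves the joint law. With Jensen's
inequality, this gives
\[
\EE Z_1(\HH_\ell)
\le\EE\sup_w\sum_k\xi_k\big(h_w(x'_k)-h_w(x_k)\big)
\le2\,\EE\sup_w\sum_k\xi_kh_w(x_k).
\]
For a fixed $x$, a uniform sign $\xi$ and any bounded function $b$ on the ball,
\begin{align*}
2\,\EE_\xi\sup_w\big(b(w)+\xi h_w(x)\big)
&=\sup_{w,w'}\big(b(w)+b(w')+h_w(x)-h_{w'}(x)\big)\\
&\le\sup_{w,w'}\big(b(w)+b(w')+|\ip{w-w'}x|\big)
=2\,\EE_\xi\sup_w\big(b(w)+\xi\ip wx\big).
\end{align*}
The last equality holds because the symmetry between $w$ and $w'$ allows us to
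drop the absolute value. Applying this for $k=1,\dots,n$ in turn replaces each
$h_w(x_k)$ by $\ip w{x_k}$. By the Cauchy--Schwarz inequality,
\[
\EE Z_1(\HH_\ell)\le2B\,\EE\Big\|\sum_k\xi_kx_k\Big\|
\le2B\Big(\sum_k\EE\|x_k\|^2\Big)^{1/2}=nA .
\]

\subsection*{Step 3: the three statements}

For (a), apply \eqref{eq:claim} to the single function $\Ind_{\ip wx<0}$, for
which $\EE Z_1=0$.

For (c), apply \eqref{eq:claim} to $\{h\in\HH_\ell:\VV[h]\le r\}$, using Step~2.

For (b), we rescale the ramp so that its variance is controlled by that of the
indicator. Given $f\in\F_{B,r}$, let $p=\Loss(f)$ and $q=\Loss^\rho(f)$, so that
$p\le q$. Define
\[
g_f(x)=\frac pq\,\rho(\ip wx),
\]
with $p/q=0$ if $q=0$. This function takes values in $[0,1]$ and has mean $p$.
Hence
\[
\VV[g_f]\le p-p^2=\VV[\Ind_{\ip wx<0}]\le r .
\]
Let $\HH=\{g_f:f\in\F_{B,r}\}$. Each $g_f$ is a member of $\HH_\rho$ multiplied
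by a number in $[0,1]$, and $Z_1(\HH_\rho)\ge0$ because $w=0$ contributes $0$.
Thus $Z_1(\HH)\le Z_1(\HH_\rho)$, and Step~2 gives $\EE Z_1(\HH)\le nA$. By
\eqref{eq:claim}, with probability at least $1-\delta$, every $f\in\F_{B,r}$
satisfies
\[
\Loss(f)=Pg_f\le P_Sg_f+\Delta'\le\hat\Loss^\rho_*(f,S)+\Delta'.
\]
Since $\Delta'\le\Delta$, the proof is complete. \qed

\begin{thebibliography}{99}\small

\bibitem{Sidana}
S.~Sidana, M.~Trofimov, O.~Horodnitskii, C.~Laclau, Y.~Maximov, and M.-R. Amini,
``Representation learning and pairwise ranking for implicit feedback in
recommendation systems,'' arXiv:1705.00105, 2017.

\bibitem{Usunier}
N.~Usunier, M.-R. Amini, and P.~Gallinari, ``Generalization error bounds for
classifiers trained with interdependent data,'' in \emph{Proceedings of NIPS},
2006, pp. 1369--1376.

\bibitem{Bousquet02}
O.~Bousquet, ``A Bennett concentration inequality and its application to suprema
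of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 334,
pp. 495--500, 2002.

\bibitem{Bousquet03}
O.~Bousquet, ``Concentration inequalities for sub-additive functions using the
entropy method,'' in \emph{Stochastic Inequalities and Applications}.
Birkh\"auser, 2003, pp. 213--247.

\bibitem{RA}
L.~Ralaivola and M.-R. Amini, ``Entropy-based concentration inequalities for
dependent variables,'' in \emph{Proceedings of ICML}, 2015, pp. 2436--2444.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,''
\emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.

\bibitem{Talagrand}
M.~Talagrand, ``New concentration inequalities in product spaces,''
\emph{Invent. Math.}, vol. 126, pp. 505--563, 1996.

\bibitem{Ledoux96}
M.~Ledoux, ``On Talagrand's deviation inequalities for product measures,''
\emph{ESAIM Probab. Statist.}, vol.~1, pp. 63--87, 1996.

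\bibitem{Massart}
P.~Massart, ``About the constants in Talagrand's concentration inequalities for
empirical processes,'' \emph{Ann. Probab.}, vol.~28, pp. 863--884, 2000.

\bibitem{Rio}
E.~Rio, ``Une in\'egalit\'e de Bennett pour les maxima de processus empiriques,''
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~38, pp. 1053--1057, 2002.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Lerasle}
M.~Lerasle, ``Lecture notes: Selected topics on robust statistical learning
theory,'' arXiv:1908.10761, 2019.

\bibitem{KleinRio}
T.~Klein and E.~Rio, ``Concentration around the mean for maxima of empirical
processes,'' \emph{Ann. Probab.}, vol.~33, pp. 1060--1077, 2005.

\bibitem{Ledoux19}
M.~Ledoux, ``Four Talagrand inequalities under the same umbrella,''
arXiv:1909.00363, 2019.

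\bibitem{Panchenko}
D.~Panchenko, ``Symmetrization approach to concentration inequalities for
empirical processes,'' \emph{Ann. Probab.}, vol.~31, pp. 2068--2081, 2003.

\bibitem{Samson}
P.-M. Samson, ``Infimum-convolution description of concentration properties of
product probability measures, with applications,'' \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.}, vol.~43, pp. 321--338, 2007.

\bibitem{Maurey}
B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1,
pp. 188--197, 1991.

\bibitem{Bennett}
G.~Bennett, ``Probability inequalities for the sum of independent random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~57, pp. 33--45, 1962.

\bibitem{LT}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MeirZhang}
R.~Meir and T.~Zhang, ``Generalization error bounds for Bayesian mixture
algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~4, pp. 839--860, 2003.

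\bibitem{Vitale}
R.~A. Vitale, ``The Wills functional and Gaussian processes,''
\emph{Ann. Probab.}, vol.~24, pp. 2172--2178, 1996.

\bibitem{Janson}
S.~Janson, ``Large deviations for sums of partly dependent random variables,''
\emph{Random Structures Algorithms}, vol.~24, pp. 234--248, 2004.

\bibitem{ShaoWu}
X.~Shao and G.~Wu, ``Sharper risk bound for multi-task learning with multi-graph
dependent data,'' arXiv:2502.18167, 2025.

\bibitem{KP}
V.~Koltchinskii and D.~Panchenko, ``Empirical margin distributions and bounding
the generalization error of combined classifiers,'' \emph{Ann. Statist.},
vol.~30, pp. 1--50, 2002.

\bibitem{BM}
P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk
bounds and structural results,'' \emph{J. Mach. Learn. Res.}, vol.~3,
pp. 463--482, 2002.

\end{thebibliography}
\end{document}
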